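\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\eps}{\varepsilon}

\title{Convergence Rates of SDPs from Flag Algebra Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flag algebra calculation on $n$ vertices bounds a Tur\'an density from above, and the bound tends to the density as $n$ grows.
Each increase of $n$ is very expensive, so one would like to know how much it gains.

We determine the rate of convergence for $r$-graph problems whose extremal construction is an iterated blow-up.
Under stability, rigidity and nondegeneracy hypotheses, the error is $n^{-2(r-d)}$ up to logarithmic factors, where $d$ is the fractal dimension of the construction.
For the codegree squared density, the exponent is $2(r+1-d)$.
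The lower bounds need none of these hypotheses.
In particular, the error is $n^{-4+o(1)}$ for the tight 5-cycle minus an edge and $n^{-6+o(1)}$ for the tight 8-cycle.

We also show that linear cutting planes expressing induction reduce the error to $e^{-\Omega(n)}$, with no change to the semidefinite blocks.
\end{abstract}

\section{Introduction}

Razborov's flag algebras~\cite{Raz} turn an asymptotic extremal problem into a sequence of semidefinite programs, one for each number $n$ of vertices.
The optimum $\FA_n$ of the $n$-th program is an upper bound that decreases to the extremal density.
The programs grow so quickly that, for 3-graphs, every additional vertex is a computational project of its own.
Lidick\'y and Volec~\cite{LV} recently used cutting planes to pass from $n=6$ to $n=7$ for many problems; see also~\cite{Jeong}.
They expect $n=8$ to be out of reach in general.
Where the best known construction is an iterated blow-up, their bounds come close to it without reaching it.
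They also remark that the codegree squared density seems more approachable than the Tur\'an density.

Little is known about how the error depends on $n$.
Averaging gives $O(1/n)$ for blow-up invariant problems~\cite[Lemma 2.2]{PST}.
Some true inequalities are not sums of squares~\cite{HN,BRST}, and Potechin~\cite{Pot} observed an inverse polynomial error for the minimum density of triangles.
Iterated constructions have long been regarded as an obstacle to the method~\cite{FRV}.
When such problems were solved~\cite{BHLP,LMP,BLLP1,BLLP2}, flag algebras were used to find the top level, and the recursion was carried out by hand.
Convergence rates are better understood in polynomial optimization~\cite{FF,LS}, but those bounds depend on the number of variables.
We know of no Tur\'an problem for which a polynomial rate of convergence was determined.

In this paper, we find the rate for stable iterated blow-ups.
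The reason for the answer is that the $n$-th program can inspect sets of measure about $n^{-2}$, and no smaller ones.
A construction of dimension $d$ has about $n^{2d}$ recursive parts of this measure.
For an objective that counts $k$-tuples, each of them contributes an error of about $n^{-2k}$.
We prove matching upper and lower bounds.
We then show that the polynomial barrier disappears when certain linear constraints are added, which is the kind of step that the solver in~\cite{LV} already performs.

The results are stated in Section~\ref{sec:results}, and Section~\ref{sec:fa} fixes the notation for flag algebras.
The lower bound is proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.
In Section~\ref{sec:constructions}, we verify the hypotheses for three constructions.

\section{Results on \texorpdfstring{$3$}{3}-graphs}\label{sec:results}

The tight cycle $C_\ell$ has vertex set $\mathbb Z_\ell$ and edges $\{i,i+1,i+2\}$.
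Deleting one edge gives $C_\ell^-$.
It is known that $\pi(C_\ell^-)=1/4$ and $\pi(C_\ell)=2\sqrt3-3$ in the ranges below~\cite{LMP,BLLP1,BLLP2}.
We write $\widetilde\Theta$ for upper and lower bounds that hold up to a power of $\log n$.

\begin{theorem}\label{thm:cycles}
Fix $\ell$ not divisible by $3$. For the Tur\'an density,
\[
\FA_n(C_\ell^-)=\tfrac14+\widetilde\Theta(n^{-4})\quad(\ell\ge5),
\qquad
\FA_n(C_\ell)=2\sqrt3-3+\widetilde\Theta(n^{-6})\quad(\ell\ge8).
\]
\end{theorem}

Table~\ref{tab} lists what our lower bound gives for five problems from~\cite{LV}, where these 3-graphs and constructions are described or referenced.
The entries hold whether or not the constructions are extremal.
For $C_5$ they are extremal; see~\cite{DLPV}.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|c|}
\hline
$F$ & $d$ & $\pi(F)\ge$ & excess at least & $\pi_{\ell_2}(F)\ge$ & excess at least\\
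\hline\hline
$K_4^-$ & 1 & $2/7$ & $n^{-4}$ & $4/43$ & $n^{-6}$\\
$J_4$ & 1 & $1/2$ & $n^{-4}$ & $16/57$ & $n^{-6}$\\
$J_5$ & 1 & $9/14$ & $n^{-4}$ & $27/61$ & $n^{-6}$\\
$F_{4^-,2}$ & 1 & $86/175$ & $n^{-4}$ & $1552/5375$ & $n^{-6}$\\
$C_5$ & 0 & $2\sqrt3-3$ & $n^{-6}$ & $0.25194\ldots$ & $n^{-8}$\\
\hline
\end{tabular}
\caption{The excess of $\FA_n$ over the value of the construction, with logarithmic factors omitted.}\label{tab}
\end{table}

\subsection{Iterated blow-ups in general}

Fix $r\ge3$ and a family $\mathcal F$ of $r$-graphs. We call the $\mathcal F$-free $r$-graphs \emph{admissible}.
The objective $\lambda(G)$ is the average of a function $\lambda(X)$ over the $k$-sets of vertices, and we consider two choices.
For the Tur\'an density, $k=r$ and $\lambda(X)$ is the indicator that $X$ is an edge.
For the codegree squared density, $k=r+1$ and $\lambda(X)=\binom{e(X)}2/\binom{r+1}2$.
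Let $\lambda^*$ be the limit of the maximum of $\lambda$ over large admissible $r$-graphs.

We describe constructions as Pikhurko~\cite{Pik} does.
A \emph{pattern} $P=(m,E,I)$ consists of an integer $m\ge2$, a nonempty set $I\subseteq[m]$ of \emph{recursive} indices, and a nonempty set $E$ of $r$-multisets on $[m]$.
We require that no member of $E$ contains a recursive index more than $r-2$ times.
(Multiplicity $r-1$ would produce arbitrarily large cliques.)
A \emph{$P$-construction} is either edgeless or built as follows.
Partition the vertices into possibly empty parts $V_1,\dots,V_m$, with no recursive part containing them all.
Take every $r$-set whose multiset of indices is in $E$, and put a $P$-construction into each $V_i$ with $i\in I$.

Fix positive weights $a=(a_1,\dots,a_m)$ with sum $1$.
Let $W$ be the limit object obtained by splitting a probability space in these ratios and repeating forever in the recursive parts.
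Its \emph{cells} are the whole space and the recursive parts at all depths, and $|A|$ denotes measure.
Every cell $A$ has two properties.
\begin{itemize}
\item[(C1)] Whether an $r$-set not contained in $A$ is an edge does not change when its points in $A$ move within $A$.
\item[(C2)] No edge has exactly $r-1$ points in $A$.
\end{itemize}
Consequently, $\lambda(X)$ does not depend on the edges inside $A$ unless $X\subseteq A$.
Indeed, an $(r+1)$-set with exactly $r$ points in $A$ spans at most one edge, so its value is $0$.
The $k$-sets that are not inside one recursive part therefore contribute a homogeneous polynomial $p(x)$ of degree $k$ in the part ratios $x$.
We have $\lambda(W)=p(a)/(1-\sum_{i\in I}a_i^k)>0$. Put
\[
f=\lambda(W)-\lambda,\qquad
q(x)=\lambda(W)\Big(\big(\textstyle\sum_{i=1}^m x_i\big)^k-\sum_{i\in I}x_i^k\Big)-p(x),
\]
so that $q(a)=0$. We call $f$ the \emph{deficit}.
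The \emph{dimension} of $W$ is the number $d\in[0,1]$ with
\[
\sum_{i\in I}a_i^d=1.
\]
It is the similarity dimension of the set on which the recursion never stops.

\begin{theorem}\label{thm:lower}
If all $P$-constructions are admissible, then
$\FA_n\ge\lambda(W)+\Omega\big(n^{-2(k-d)}(\log n)^{-3k}\big)$.
\end{theorem}

For the upper bound we need three definitions.
We call $(P,a)$ \emph{nondegenerate} if the restriction of $q$ to the simplex has a critical point at $a$ with positive definite Hessian.

An $r$-multiset is \emph{prescribed} unless it consists of $r$ copies of one recursive index.
An $(r-1)$-multiset $Y$ \emph{separates} $j$ and $j'$ if $Y+j$ and $Y+j'$ are prescribed and exactly one of them is in $E$.
We call $(P,a)$ \emph{rigid} if two conditions hold.
First, for all $j\ne j'$, the indices occurring in multisets that separate $j$ and $j'$ have total weight greater than $\max_{i\in I}a_i$.
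Second, $a_i\ne a_j$ whenever $i\in I$ and $j\notin I$.

A \emph{coloring} of an $r$-graph $G$ is a map $\kappa:V(G)\to\{0,1,\dots,m\}$, where color $0$ marks discarded vertices.
Let $V_i$ be the color classes and $x_i$ their relative sizes, and let $x=(x_1,\dots,x_m)$.
An $r$-set is \emph{wrong} if it meets $V_0$, or if its colors form a prescribed multiset on which $G$ and $E$ disagree.
Let $b_\kappa$ be the proportion of wrong $r$-sets.
The coloring is \emph{$\delta$-good} if $|x-a|\le\delta$ and $b_\kappa(G)\le\delta$.
For a $k$-set $X$, let $f_\kappa(X)$ be $0$ if $X$ meets $V_0$, and otherwise the deficit of $X$ after its wrong $r$-sets are corrected.
Let $f_\kappa(G)$ be the average of $f_\kappa(X)$.

The problem is \emph{stable} if all $P$-constructions are admissible and there is $c>0$ with the following property.
For every $\delta>0$ there is $\eps>0$ such that every admissible $G$ with at least $1/\eps$ vertices and $f(G)\le\eps$ has a $\delta$-good coloring with
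\begin{equation}\label{eq:stable}
f(G)\ge f_\kappa(G)+c\,b_\kappa(G).
\end{equation}
For the Tur\'an density with $V_0=\emptyset$, this says that the missing edges outnumber the extra edges by a constant factor.
This is the usual key step of a stability proof, and it is a one-level analogue of perfect stability~\cite{PST}.

\begin{theorem}\label{thm:upper}
If $(P,a)$ is rigid and nondegenerate and the problem is stable, then $\lambda^*=\lambda(W)$ and
\[
\FA_n=\lambda^*+\widetilde\Theta\big(n^{-2(k-d)}\big).
\]
\end{theorem}

For constructions of equal dimension, the codegree squared density thus converges faster than the Tur\'an density, by a factor of about $n^2$.

Suppose we already know that $\lambda^*\le u$.
Then every set of vertices defined by its adjacencies to some labeled vertices also has density at most $u$.
This gives linear inequalities between $n$-vertex densities, written out in~\eqref{eq:cut}, which we call \emph{induction cuts}.
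Let $\FA_n[u]$ be the optimum of the $n$-th program with these cuts.
For any problem, $u_0=1$ and $u_{j+1}=\FA_n[u_j]$ define a sequence of valid upper bounds on $\lambda^*$.

\begin{theorem}\label{thm:cuts}
Under the hypotheses of Theorem~\ref{thm:upper}, there are $\theta<1$ and $\gamma>0$ such that, for all large $n$ and all $u\ge\lambda^*$,
\[
\FA_n[u]-\lambda^*\le\theta(u-\lambda^*)+e^{-\gamma n}.
\]
In particular, $u_n=\lambda^*+e^{-\Omega(n)}$.
\end{theorem}

\section{Flag Algebras and Definable Sets}\label{sec:fa}

We use a notation that treats all types at once.
A \emph{local function} $\varphi(z_1,\dots,z_s)$ assigns a real number to every admissible $r$-graph on the labeled vertices $z_1,\dots,z_s$.
A \emph{polynomial} with a tuple of roots $z$ is a formal expression $\int\varphi(z,v)\,dv$.
The vertices of the tuple $v$ are \emph{free}, and their number is the \emph{order}.
Two polynomials are \emph{equal at order $n$} if their local functions coincide after we pad each to $n$ free vertices and average over the orderings of these vertices.
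Products use disjoint tuples of free vertices, and $\int\cdot\,dy$ makes the roots $y$ free.
These are the product and the averaging operator of~\cite{Raz}.
We regard $\lambda$ and $f$ as polynomials of order $k$ without roots.

We write $g\succeq_n g'$ if $g-g'$ is equal at order $n$ to a sum of \emph{squares} $\int h^2\,dy$ of order at most $n$.
Here $y$ may be empty, and $h$ may have no free vertices.
The standard flag algebra program with all types is
\[
\FA_n=\max\{\psi(\lambda):\ \psi(1)=1,\ \psi(g)\ge0\text{ whenever }g\succeq_n0\}.
\]
The variable $\psi$ is a linear functional on rootless polynomials of order $n$, and it can be viewed as a probability distribution on admissible $n$-vertex $r$-graphs.
If $f+\beta\succeq_n0$, then $\FA_n\le\lambda(W)+\beta$.

A \emph{definable set} $A$ with roots $z$ is a $\{0,1\}$-valued local function $A(z,v)$ of one further vertex.
We put $|A|=\int A\,dv$.
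For a local function $\varphi$ on $j$ vertices, we put $\varphi[A]=\int_{A^j}\varphi$, which means that we multiply by the indicator that all $j$ vertices lie in $A$.
We use four rules.
\begin{itemize}
\item[(R1)] The relation $g\succeq0$ is preserved by sums, products and averaging. Orders add in a product, and averaging adds the number of freed roots.
\item[(R2)] If the local function of $g$, padded to $n$ free vertices and averaged over their orderings, is nonnegative, then $g\succeq_n0$.
\item[(R3)] If a real polynomial $Q$ is nonnegative on $[0,1]$, then $Q(|A|)\succeq_{\deg Q}0$.
\item[(R4)] If $\varphi$ is a local function on $j\le n$ vertices and $\int\varphi\succeq_n0$, then $|A|^{n-j}\varphi[A]\succeq_n0$.
\end{itemize}
Rule (R1) is immediate, and (R2) follows by taking the square root of the local function.
Rule (R3) is the Markov--Luk\'acs theorem, which writes $Q(t)$ as a sum of squares multiplied by $1$, $t$, $1-t$ or $t(1-t)$, with no increase of degree.
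For (R4), pad every square with unused vertices $y$ until its order is $n$.
Then multiply the identity by the indicator that all $n$ vertices lie in $A$, which takes squares to squares.
The rule applies termwise to sums of polynomials of different orders.

The induction cuts for the bound $u$ are the constraints
\begin{equation}\label{eq:cut}
\psi\Big(\int\omega(z)\big(u|A|^k-\lambda[A]\big)\,dz\Big)\ge0,
\end{equation}
where $z$ has at most $n-k$ vertices, $\omega$ is a $\{0,1\}$-valued local function and $A$ is definable.
If $u\ge\lambda^*$, they hold in every limit of admissible $r$-graphs, because induced subgraphs are admissible.
Inequalities of this kind belong to Razborov's formalism~\cite{Raz}, and he used inductive arguments for the triangle density problem~\cite{RazT}.
The new point in Theorem~\ref{thm:cuts} is their effect on convergence.

\section{Constructing feasible solutions}\label{sec:lower}

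In this section we prove Theorem~\ref{thm:lower}.
A \emph{model} is a probability space with a symmetric measurable $\{0,1\}$-valued function on $r$-tuples, such that almost every finite sample spans a $P$-construction.
A polynomial is evaluated in a model by taking its integrals literally.
A \emph{signed solution of order $n$} is a finite linear combination $\Psi=\sum_Uc_UU$ of models that is feasible for the $n$-th program.
Its \emph{norm} is $\sum_U|c_U|$.

We first find a solution of bounded order that beats $W$, and then place independent copies of it in all cells of measure about $n^{-2}$.

\subsection{A solution of bounded order}

\begin{lemma}\label{lem:base}
For every $K\ge k$ there is a signed solution $\Psi$ of order $K$ with $\Psi(f)<0$.
\end{lemma}

\begin{proof}
For a cell $A$ of measure $\alpha$, let $W_A$ be $W$ with all edges inside $A$ deleted.
Then $f(W_A)=\lambda(W)\alpha^k$.
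We claim that a square $\int h^2\,dy$ that vanishes on $W$ has value $O(\alpha^{r+2})$ on $W_A$.

We have $h(y;W)=0$ for almost all $y$.
Consider the tuples $y$ with exactly $j$ points in $A$, which have measure $O(\alpha^j)$.
Choose strictly nested cells $A\supset B_0\supset\dots\supset B_j$ with $|B_0|\le\alpha^2$.
Form $y'$ by moving the $i$-th of the $j$ points into $B_{i-1}\setminus B_i$.
For almost all $y$ we can do this so that $h(y';W)=0$.
By (C2), the moved points span no edge.

Let $v$ be a random tuple of free vertices.
By (C1), the tuples $(y,v)$ in $W_A$ and $(y',v)$ in $W$ span the same labeled $r$-graph unless the latter has an edge inside $A$.
Such an edge uses at least $\max(r-j,1)$ free vertices.
If it uses only one, then that vertex lies in $B_0$ by (C2).
Hence $h(y;W_A)=O(\alpha^{\max(r-j,2)})$.
The claim follows from $j+2\max(r-j,2)\ge r+2$.

Let $\mathcal W$ consist of $W$ and all $W_A$.
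Since $f(W)=0$ and $k<r+2$, the claim shows that $f$ does not agree on $\mathcal W$ with a sum of squares.
The polynomials of order $K$ give a finite-dimensional space of functions on $\mathcal W$, and the sums of squares form a closed cone in it.
To see this, fix the numbers of roots and free vertices of $h$.
The $h$ whose square vanishes on $\mathcal W$ form a subspace, and we may take $h$ from the unit sphere of a complement.
The cone is therefore generated by a compact set of nonzero nonnegative functions, whose convex hull avoids $0$.

So there is a linear functional $\Psi$ that is nonnegative on the cone and negative on $f$.
It is a finite combination of evaluations at members of $\mathcal W$.
Since $1+f\succeq_k0$, we have $\Psi(1)>0$, and we can normalize.
\end{proof}

\subsection{Raising the order}

\begin{lemma}\label{lem:amplify}
Let $\Psi$ be a signed solution of order $K\ge k$ and norm $T$, with $\Psi(f)=-\eps<0$.
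Let $n\ge K$, and let $\mathcal A$ be a family of $M$ disjoint cells, each of measure at most $\alpha\le n^{-2}$.
Put
\[
\eta=6(n+1)\frac{(n\sqrt\alpha)^K}{K!},\qquad \Delta=\eps\sum_{A\in\mathcal A}|A|^k.
\]
If $8MT\eta\le\Delta$, then there is a signed solution $\Psi'$ of order $n$ and norm at most $(T+T\eta)^M$ with $\Psi'(f)\le-\Delta/6$.
\end{lemma}

\begin{proof}
Write $\Psi=\sum_Uc_UU$.
Let $\theta_0,\dots,\theta_n$ be an arithmetic progression with difference $\pi/(n+1)$ that avoids the multiples of $\pi/2$.
For $A\in\mathcal A$, define a signed measure on pairs $(\tau,U)$ by
\[
\Lambda_A=\sum_Uc_U\,\delta_{(|A|,U)}
+\frac{\eta}{n+1}\sum_U\sum_{l=0}^n|c_U|\cos^{2n}\theta_l\;\delta_{(\tan^2\theta_l,U)}.
\]
The pair $(\tau,U)$ stands for filling $A$ with a copy of $U$ of total measure $\tau$.
We call the second summand \emph{exceptional}.

\emph{Positivity in one cell.}
Let $y$ be a tuple of $s$ roots.
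For each $j$ with $s+2j\le n$, let $h_j$ be a polynomial with roots $y$ and order $j$.
We claim that
\begin{equation}\label{eq:onecell}
\int\tau^s\,\mathbb E_{y}\Big(\sum_j\tau^jh_j(y;U)\Big)^2\,d\Lambda_A(\tau,U)\ge0,
\end{equation}
where $y$ is sampled from $U$.
For fixed $U$ and $y$, the integrand is $Q(\sqrt\tau)^2$, where $Q(t)=\sum_jh_j(y;U)t^{s+2j}$ has degree at most $n$.
Write $Q(t)=\sum_{j=0}^n\gamma_j(1+\mathrm it)^j(1-\mathrm it)^{n-j}$.
Then $Q(\tan\theta)\cos^n\theta=\sum_j\gamma_je^{\mathrm i(2j-n)\theta}$, and Parseval's identity gives
\[
\Gamma^2:=\frac1{n+1}\sum_lQ(\tan\theta_l)^2\cos^{2n}\theta_l=\sum_j|\gamma_j|^2.
\]
The coefficient of $t^j$ in $Q$ thus has absolute value at most $\binom nj\sqrt{n+1}\,\Gamma$.
Let $Q_0$ be the part of $Q$ of degree at most $K$.
At $t=\sqrt{|A|}\le1/n$ we obtain
\[
|Q|,|Q_0|\le e\sqrt{n+1}\,\Gamma,\qquad |Q-Q_0|\le\sqrt{n+1}\,\Gamma\,(n\sqrt\alpha)^K/K!,
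\]
and so $|Q^2-Q_0^2|\le\eta\Gamma^2$.
Now $\sum_Uc_U\mathbb E_yQ_0^2\ge0$, because $\Psi$ has order $K$.
The error from replacing $Q$ by $Q_0$ is at most $\eta\sum_U|c_U|\mathbb E_y\Gamma^2$, which is exactly the exceptional contribution.
This proves~\eqref{eq:onecell}.

\emph{Positivity in all cells.}
Given $(\tau_A,U_A)_{A\in\mathcal A}$, let $\nu$ be obtained from $W$ by filling all the cells accordingly.
Let $|\nu|$ be its total measure and $\bar\nu$ the model obtained by normalizing it.
Put
\[
\Psi''=\int|\nu|^n\,\bar\nu\;\prod_{A\in\mathcal A}d\Lambda_A.
\]
Take a square with $s$ roots $y$, where $h=\int\varphi\,dv$ has order $j$. By padding we may assume that $s+2j=n$.
Its value on $|\nu|^n\bar\nu$ is $\int(\int\varphi\,d\nu^j)^2\,d\nu^s$.
For each root, fix the member of $\mathcal A$ containing it, or its exact position if there is none.
By (C1), the inner integral is a linear combination, with coefficients independent of all $\tau_A$ and $U_A$, of products
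\[
\prod_{A\in\mathcal A}\tau_A^{j_A}h_A(y_A;U_A).
\]
Here $y_A$ is the tuple of roots in $A$, and $h_A$ has order $j_A$ with $|y_A|+2j_A\le n$.
The quadratic form we evaluate is the tensor product of the forms~\eqref{eq:onecell}, so it is positive semidefinite.
Thus $\Psi''$ is nonnegative on squares of order $n$.

\emph{The objective.}
Expand the product measure according to the set $\mathcal E$ of cells that use the exceptional summand.
We have
\[
|\nu|\le1+\sum_{A\in\mathcal E}\tau_A\le\prod_{A\in\mathcal E}(1+\tau_A),
\]
so the factors $\cos^{2n}\theta_l=(1+\tau_A)^{-n}$ cancel the growth of $|\nu|^n$.
This gives the norm bound $(T+T\eta)^M$ for $\Psi''$.
Since $\sum_Uc_U=1$, the term $\mathcal E$ contributes between $0$ and $(T\eta)^{|\mathcal E|}$ to $\Psi''(1)$, and the term $\mathcal E=\emptyset$ contributes $1$.
Note that $\eps\le1$, so $MT\eta\le1$. Hence $1\le\Psi''(1)\le e$.

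We can write
\[
f(\bar\nu)=F+\sum_{A\in\mathcal A}(\tau_A/|\nu|)^kf(U_A),
\]
where $|F|\le1$ and $F$ depends only on the numbers $\tau_A$.
If $\tau_A=|A|$ for all $A$, then $F=0$, as we see by taking every $U_A=W$.
Summing over $U_A$ for $A\notin\mathcal E$ replaces $f(U_A)$ by $-\eps$.
So the term $\mathcal E=\emptyset$ contributes $-\Delta$ to $\Psi''(f)$, and every other term contributes at most $2(T\eta)^{|\mathcal E|}$.
Therefore $\Psi''(f)\le-\Delta+4MT\eta\le-\Delta/2$, and we take $\Psi'=\Psi''/\Psi''(1)$.
\end{proof}

Let $\mathcal A_\alpha$ be the family of maximal cells of measure at most $\alpha$.
Each has measure at least $\alpha\min_ia_i$.
Replacing a cell by its children preserves the sum of the $d$-th powers of the measures, so $\sum_{A\in\mathcal A_\alpha}|A|^d=1$.
It follows that
\begin{equation}\label{eq:cells}
|\mathcal A_\alpha|=\Theta(\alpha^{-d}),\qquad\sum_{A\in\mathcal A_\alpha}|A|^k=\Theta(\alpha^{k-d}).
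\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a solution of order $K=6k+4$ from Lemma~\ref{lem:base}, and let $L=\lceil\log n\rceil$.
Apply Lemma~\ref{lem:amplify} with target order $L$, with $\alpha=L^{-3}$, and with a single cell from $\mathcal A_\alpha$.
Here $\eta=O(L^{-3k-1})$ and $\Delta=\Theta(L^{-3k})$.
We obtain a solution of order $L$ and bounded norm with deficit $-\Omega(L^{-3k})$.

Apply the lemma to this solution with target order $n$, with $\alpha=n^{-2}$, and with $\mathcal A=\mathcal A_\alpha$.
Now $\eta=6(n+1)/L!$ is smaller than every power of $n$, and~\eqref{eq:cells} gives the result.
\end{proof}

This accounts for Table~\ref{tab}, except for $F_{4^-,2}$.
That construction has five equal parts carrying the construction for $K_4^-$, and it stays $F_{4^-,2}$-free whenever the parts are $K_4^-$-free~\cite{LV}.
Substitute our signed solution for $K_4^-$ into one part.
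Fixing the positions of the roots as above shows that the result is feasible, and the excess is multiplied by $5^{-k}$.

\section{Constructing certificates}\label{sec:upper}

Throughout this section we assume the hypotheses of Theorem~\ref{thm:upper}.
The positive constants $C$ and $\gamma$ depend only on the problem and may change from line to line.
An \emph{automorphism} is a permutation of $[m]$ preserving $E$, $I$ and $a$.

\subsection{Finding the top partition}

For a coloring of an $N$-vertex $r$-graph with classes of linear size,
\begin{equation}\label{eq:split}
f_\kappa(G)=q(x)+\sum_{i\in I}x_i^kf(G[V_i])+O(1/N).
\end{equation}
Since $q$ is homogeneous and nondegenerate, for $x$ close to $a$ we have
\begin{equation}\label{eq:growth}
q(x)\ge0\qquad\text{and}\qquad|x-a|^2\le C\big(q(x)+x_0\big).
\end{equation}

Every admissible $N$-vertex $G$ satisfies $f(G)\ge-C/N$.
Indeed, if $N$ is large and $f(G)<0$, then \eqref{eq:stable}--\eqref{eq:growth} give
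$Nf(G)\ge\sum_{i\in I}x_i^{k-1}|V_i|f(G[V_i])-O(1)$.
As $\sum_{i\in I}x_i^{k-1}$ is bounded away from $1$, induction on $N$ proves the claim.
In particular $\lambda^*=\lambda(W)$. Moreover, for $x$ close to $a$,
\begin{equation}\label{eq:fk}
f_\kappa(G)\ge q(x)-C/N.
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $\kappa$ be an $o(1)$-good coloring of an $r$-graph on $N\to\infty$ vertices.
\begin{itemize}
\item[(i)] Any other $o(1)$-good coloring agrees with $\kappa$ on all but $o(N)$ vertices, up to an automorphism.
\item[(ii)] There is a constant $c_0>0$ such that, if $\kappa'$ differs from $\kappa$ on exactly $\zeta N\le c_0N$ vertices, then $b_\kappa+b_{\kappa'}\ge c_0\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Pass to a subsequence on which the proportion of vertices with colors $i$ and $j$ in the two colorings tends to $z_{ij}$.
The matrix $(z_{ij})_{i,j\in[m]}$ has row and column sums $a$.
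Suppose that $z_{i_tj_t}>0$ for $t=1,\dots,r$, and that the multisets $\{i_t\}$ and $\{j_t\}$ are both prescribed.
Then both or neither lie in $E$, since there are few wrong sets.

Assume that $z_{ij},z_{ij'}>0$ with $j\ne j'$, and let $Y$ separate $j$ and $j'$.
For each entry $y$ of $Y$ choose any $i_y$ with $z_{i_yy}>0$.
The multiset formed by $i$ and the $i_y$ cannot be prescribed, so $i\in I$ and all $i_y$ equal $i$.
Thus column $y$ is concentrated in row $i$ for every $y$ in every such $Y$, which contradicts rigidity.
So each row has one positive entry, and $z$ defines a permutation preserving $a$.
It preserves $I$ by rigidity, and hence also $E$.

(ii) Let $\kappa(v)\ne\kappa'(v)$.
If one of these colors is $0$, all $r$-sets containing $v$ are wrong in that coloring.
Otherwise let $Y$ separate the two colors.
There are $\Omega(N^{r-1})$ sets of unchanged vertices with colors $Y$, and each forms with $v$ a set that is wrong in one of the colorings.
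Now sum over $v$.
\end{proof}

The next lemma colors each vertex by looking only at a sample.
Greedy assignment against a sample is familiar from approximation schemes for dense problems~\cite{KS}.
What we need is that it preserves the inequality $f\ge f_\kappa$ with no additive error.

\begin{lemma}\label{lem:rule}
There is $\eps_0>0$ such that the following holds for large $N$ and $N^{-1/3}\le\eps\le\eps_0$.
There are local functions $\omega(R)\in\{0,1\}$ and $\kappa(R,v)\in\{0,\dots,m\}$, where $R$ is an $N$-tuple, with this property.
Let $G$ be admissible on $2N$ vertices, let $R$ be a random tuple of $N$ distinct vertices, and color the remaining set $S$ by $\kappa=\kappa(R,\cdot)$.
Then, with probability at least $1-e^{-\gamma\eps^2N}$,
\[
f(G[S])\ge\omega(R)f_\kappa(G[S])\qquad\text{and}\qquad\omega(R)\,|x-a|\le C\sqrt\eps .
\]
\end{lemma}

\begin{proof}
Here $o(1)$ tends to $0$ as $\eps_0\to0$ and $N\to\infty$, and we write $f(S)$ for $f(G[S])$.
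For every labeled admissible $H$ with at least $N$ vertices and $f(H)\le4\eps$, fix an $o(1)$-good coloring $\kappa_H$ satisfying~\eqref{eq:stable}.
Put $g_\kappa=f_\kappa+\frac c2b_\kappa$.
For a set $U$ colored by $\kappa$, let $g(v,i;U,\kappa)$ be the average of $g_\kappa$ over the $k$-sets formed by $v$ and $k-1$ vertices of $U\setminus\{v\}$, when $v$ is given color $i$.

Set $\omega(R)=1$ exactly when $f(R)\le2\eps$.
In that case let $\kappa(R,v)$ be the least $i$ minimizing $g(v,i;R,\kappa_{G[R]})$.
Otherwise let $\kappa(R,v)=0$.

Fix $G$, and consider the following quantities on $R$ and on $S$: the deficit and, if $\kappa_G$ is defined, the class ratios, the value of $b$ and all values $g(v,i;\cdot,\kappa_G)$.
There are $O(N)$ of them, and each changes by $O(1/N)$ when two vertices are swapped.
By the bounded differences inequality for random permutations, with probability at least $1-e^{-\gamma\eps^2N}$ they are all within $\eps$ of their values on $G$.
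Assume that this happens.

If $\omega(R)=0$, then $f(S)\ge f(R)-2\eps>0$, as required.
So let $\omega(R)=1$. Then $f(G)\le3\eps$ and $f(S)\le4\eps$.
Write $\kappa^*=\kappa_{G[S]}$.
By Lemma~\ref{lem:rigid}(i), after applying automorphisms to $\kappa_G$ and $\kappa^*$, we may assume that $\kappa_G$ agrees with both $\kappa_{G[R]}$ and $\kappa^*$ on all but $o(N)$ vertices.
Hence $g(v,i;R,\kappa_{G[R]})=g(v,i;S,\kappa^*)+o(1)$ for all $v\in S$ and all $i$.
By the choice of $\kappa$,
\begin{equation}\label{eq:greedy}
g(v,\kappa(v);S,\kappa^*)\le g(v,\kappa^*(v);S,\kappa^*)+o(1).
\end{equation}

Let $Z$ be the set where $\kappa\ne\kappa^*$, and fix a small constant $\zeta_0>0$.
Take any $Z'\subseteq Z$ of size $\zeta N$ with $\zeta\le\zeta_0$.
Let $\kappa'$ equal $\kappa$ on $Z'$ and $\kappa^*$ on the rest of $S$.
Only an $O(\zeta^2)$ fraction of the $k$-sets meet $Z'$ twice.
So \eqref{eq:greedy} and Lemma~\ref{lem:rigid}(ii) give, on $S$,
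\[
g_{\kappa'}\le g_{\kappa^*}+o(1)\zeta+O(\zeta^2)\le g_{\kappa^*}+\tfrac c4(b_{\kappa'}+b_{\kappa^*}).
\]
Rearranging and using~\eqref{eq:stable}, we obtain
\begin{equation}\label{eq:key}
f_{\kappa'}+\tfrac c4b_{\kappa'}\le f_{\kappa^*}+\tfrac{3c}4b_{\kappa^*}\le f(S)\le4\eps.
\end{equation}
By~\eqref{eq:fk} this forces $b_{\kappa'}=o(1)$, and then $\zeta=o(1)$ by Lemma~\ref{lem:rigid}(ii).
In particular $Z$ has no subset of size $\lfloor\zeta_0N\rfloor$, so we may take $Z'=Z$ and $\kappa'=\kappa$.
Now \eqref{eq:key} gives $f(S)\ge f_\kappa(S)$.
Together with \eqref{eq:growth}, \eqref{eq:fk} and $b_\kappa\ge x_0$, it also gives $|x-a|^2\le C\eps$.
\end{proof}

\subsection{A certificate for one level}

From now on $V_i$ is the definable set $\{v:\kappa(R,v)=i\}$ with roots $R$, and $x_i$ is the polynomial $|V_i|$.
Thus $x_0+\dots+x_m=1$.

\begin{lemma}\label{lem:step}
If $\eps_0$ is small enough, then for $N$ and $\eps$ as in Lemma~\ref{lem:rule},
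\begin{align}
f+e^{-\gamma\eps^2N}&\succeq_{2N}\sum_{i\in I}\int\omega(R)f[V_i]\,dR,\label{eq:a}\\
(1+C\sqrt\eps)\,a_i^k&\succeq_{2N}\int\omega(R)|V_i|^k\,dR\qquad(i\in I).\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rule} and (R2) give~\eqref{eq:b}.
Since $\int f_\kappa=q(x)+\sum_{i\in I}f[V_i]$ as polynomials with roots $R$, they also give
\[
f+2e^{-\gamma\eps^2N}\succeq_{2N}\int\omega(R)\Big(q(x)+\sum_{i\in I}f[V_i]\Big)dR.
\]
It remains to bound $\int\omega q\,dR$ from below.

Put $\xi=|x-a|^2$, and put $y_i=x_i-(1-x_0)a_i$ for $1\le i<m$.
The polynomial $q$ vanishes to second order on the line through $0$ and $a$.
So $q=\sum_{i,j}H_{ij}(x)y_iy_j$ for a symmetric polynomial matrix $H$, and $H(a)$ is positive definite.
Choose $\rho>0$ such that $H(a)-m\rho\,\mathrm{Id}$ is positive definite.
For a large constant $C_1$, the polynomials
\[
\rho+C_1\xi\pm\big(H_{ij}(x)-H_{ij}(a)\big)
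\]
are positive on the simplex with coordinates $x_0,\dots,x_m$.
By P\'olya's theorem, they are nonnegative combinations of monomials in these coordinates.
Multiply them by $(y_i\pm y_j)^2/4$, with matching signs, and sum over $i$, $j$ and both signs. This yields
\[
q\succeq\sum_{i,j}H_{ij}(a)y_iy_j-(m-1)(\rho+C_1\xi)|y|^2\succeq\rho|y|^2(1-C_2\xi),
\]
where $C_2=mC_1/\rho$.
For every integer $L\ge1$, the polynomial $1-t+t^{2L}$ is nonnegative on $\mathbb R$, so it is a sum of squares.
Also $\rho|y|^2\preceq C$ by P\'olya's theorem. Hence
\[
q\succeq_{4L+C}-C(C_2\xi)^{2L}.
\]

Fix a large integer $s$. For a block $B$ of $s$ free vertices, let $x(B)$ be its vector of color ratios.
Then $\xi=\int\langle x(B)-a,x(B')-a\rangle\,dB\,dB'$.
So $\xi^{2L}$ is represented by a local function on $4L$ blocks whose absolute value is at most $\prod_j|x(B_j)-a|$.
Take $L=\lceil\gamma'\eps^2N\rceil$ with a small constant $\gamma'$, so that the blocks contain at most $\eps N$ vertices in total.

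Fix an admissible $G$ on $2N$ vertices and choose $R$ at random.
If $\omega(R)=1$ and the conclusion of Lemma~\ref{lem:rule} holds, draw the blocks from $S$ one after another.
Given the earlier blocks, the expectation of $|x(B_j)-a|$ is $O(\sqrt\eps+s^{-1/2})$.
This is at most $1/(2\sqrt{C_2})$ when $s$ is large and $\eps_0$ is small.
In all cases $|x(B_j)-a|\le2$.
So (R2) gives
\[
\int\omega(R)(C_2\xi)^{2L}\,dR\preceq_{2N}2^{-4L}+(4C_2)^{2L}e^{-\gamma\eps^2N}.
\]
For small $\gamma'$ the right side is $e^{-\Omega(\eps^2N)}$, which proves~\eqref{eq:a}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
Let $N=\lfloor n/2\rfloor$, and fix $\eps$ so small that $\theta=(1+C\sqrt\eps)\sum_{i\in I}a_i^k<1$.
If $\psi$ satisfies the induction cuts, then \eqref{eq:a}, \eqref{eq:cut} and \eqref{eq:b} give
\[
\psi(f)+e^{-\gamma n}\ge\sum_{i\in I}\psi\Big(\int\omega f[V_i]\,dR\Big)
\ge-(u-\lambda^*)\sum_{i\in I}\psi\Big(\int\omega|V_i|^k\,dR\Big)\ge-\theta(u-\lambda^*).\qedhere
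\]
\end{proof}

The proof uses only the sum of $|I|$ cuts, so a single well-chosen linear constraint is enough.

\subsection{Iterating without cuts}

Without cuts, we have to repeat Lemma~\ref{lem:step} inside the parts.
Rule (R4) introduces a high power of the measure of the part, and we must divide by it.
We do this approximately with Chebyshev polynomials, in the spirit of Stengle~\cite{Ste}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, put
\[
\eps=(\log n)^{-2},\quad N=\lceil(\log n)^6\rceil,\quad\alpha=n^{-2}(\log n)^{18},\quad D=\lceil10k\alpha^{-1/2}\log n\rceil.
\]
Then $e^{-\gamma\eps^2N}\le\alpha^k$ and $ND=O(n/\log^2n)$.
Write $\delta=C\sqrt\eps=O(1/\log n)$ for the error in~\eqref{eq:b}.
With $T_D$ the Chebyshev polynomial of degree $D$, let
\[
\chi(t)=\left(1-\frac{T_D(1+\alpha-t)^2}{T_D(1+\alpha)^2}\right)^{2N}.
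\]
This polynomial is divisible by $t^{2N}$, and $0\le\chi\le1$ on $[0,1]$.
For $t\in[\alpha,1]$ we have $|T_D(1+\alpha-t)|\le1$, while $T_D(1+\alpha)\ge\frac12(1+\sqrt\alpha)^D$.
Thus $1-\chi(t)\le\alpha^k$ on this interval, and
\begin{equation}\label{eq:chi}
(1-\chi(t))\,t^k\le\alpha^k\qquad\text{for all }t\in[0,1].
\end{equation}

Let $A$ be any definable set and $t=|A|$.
Introduce new roots $R$ and put $A_i=A\cap V_i$.
For a polynomial $g$ whose roots include $R$, define
\[
\mathsf E_Ag=\frac{\chi(t)}{t^N}\int_{A^N}\omega(R)\,g\,dR.
\]
By (R1) and (R3), this operator preserves $\succeq$ and raises the order by $O(ND)$.
Restrict \eqref{eq:a} and \eqref{eq:b} to $A$ by (R4), and multiply by the polynomial $\chi(t)/t^{2N-k}$. We get
\[
\chi(t)f[A]+\alpha^k\chi(t)t^k\succeq\sum_{i\in I}\mathsf E_Af[A_i],
\qquad(1+\delta)a_i^k\chi(t)t^k\succeq\mathsf E_A|A_i|^k.
\]
Since $f[A]\succeq-t^k$, inequality~\eqref{eq:chi} gives $(1-\chi(t))f[A]\succeq-\alpha^k$.
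Also $\int_{A^N}\omega\,dR\preceq t^N$.
Altogether, at order $O(ND)$,
\begin{equation}\label{eq:rec}
f[A]+2\alpha^k\succeq\sum_{i\in I}\mathsf E_Af[A_i],\qquad
\mathsf E_A|A_i|^k\preceq(1+\delta)a_i^k|A|^k,\qquad
\mathsf E_A1\preceq1.
\end{equation}

Consider the tree of cells of $W$, cut off so that its leaves are $\mathcal A_\alpha$.
For a node $B$, let $h_B$ be the height of its subtree and $n_B$ the number of internal nodes in it.
Let $\sigma_B$ be the sum of $(|B'|/|B|)^k$ over its leaves $B'$.
We claim that every definable set $A$ satisfies
\[
f[A]+(1+\delta)^{h_B}\sigma_B|A|^k+2n_B\alpha^k\succeq0
\]
at order $O((h_B+1)ND)$.
For a leaf, this is $f[A]\succeq-|A|^k$.
For an internal node with children $B_i$, apply the claim for $B_i$ to $A_i$, apply $\mathsf E_A$, and sum over $i\in I$.
The claim for $B$ then follows from~\eqref{eq:rec}, because $\sigma_B=\sum_ia_i^k\sigma_{B_i}$ and $n_B=1+\sum_in_{B_i}$.

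At the root of the tree, $h_B=O(\log n)$.
So the order is $O(n/\log n)$, and $(1+\delta)^{h_B}=O(1)$.
By~\eqref{eq:cells}, $\sigma_B=O(\alpha^{k-d})$ and $n_B=O(\alpha^{-d}\log n)$.
Taking $A$ to be the whole vertex set gives $f+O(\alpha^{k-d}\log n)\succeq_n0$.
\end{proof}

\section{Constructions}\label{sec:constructions}

We now check the hypotheses in three cases, all for the Tur\'an density of 3-graphs.
Here $G$ has $N\to\infty$ vertices and $f(G)\le o(1)$.
Given a coloring without color $0$, let $\mathcal B$ be the set of wrong edges and $\mathcal M$ the set of wrong non-edges.
Then $f(G)-f_\kappa(G)=(|\mathcal M|-|\mathcal B|)/\binom N3$.

The following lemma lets us pass to homomorphic images.

\begin{lemma}\label{lem:hom}
Let $\mathcal F'$ be finite, and suppose that $F$ is contained in a blow-up of each member of $\mathcal F'$.
Then $\FA_n(F)\le\FA_n(\mathcal F')$ for large $n$, and the same holds with induction cuts.
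\end{lemma}

\begin{proof}
Let $\psi$ be feasible for $F$, and let $t_H$ be the polynomial counting labeled, not necessarily induced, copies of $H$.
Suppose that $H'$ arises from $H$ by doubling a vertex.
Then $t_H=\int h\,dy$ and $t_{H'}=\int h^2\,dy$, where $y$ consists of the other vertices.
Since $\psi(\int(h-s)^2dy)\ge0$ for all real $s$, we get $\psi(t_{H'})\ge\psi(t_H)^2$.
For $H\in\mathcal F'$, repeated doubling leads to a 3-graph containing $F$, so $\psi(t_H)=0$.
Thus $\psi$ is supported on $\mathcal F'$-free 3-graphs.
\end{proof}

\subsection{A construction with exponent $4$}

Let $P=(3,\{123\},\{1,2,3\})$ and $a=(\frac13,\frac13,\frac13)$. Then $\lambda(W)=\frac14$, $d=1$, and
\[
q(x)=\tfrac34\big(x_1(x_2-x_3)^2+x_2(x_1-x_3)^2+x_3(x_1-x_2)^2\big).
\]
So $(P,a)$ is nondegenerate.
It is rigid, since for $\{j,j',l\}=[3]$ both $\{j,l\}$ and $\{j',l\}$ separate $j$ and $j'$.

Let $\mathcal F=\{K_4^-,C_5^-\}$.
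Bodn\'ar, Le\'on, Liu and Pikhurko~\cite[Theorem 1.1, Propositions 3.2 and 3.3]{BLLP1} proved that $\pi(\mathcal F)=1/4$ and the following.
If an $\mathcal F$-free $G$ has at least $0.2499N^3/6$ edges, then a 3-partition with the most transversal edges has at least $0.19N^3/6$ of them and satisfies $|\mathcal B|\le0.99|\mathcal M|$.
This gives~\eqref{eq:stable} with $c=1/200$.
By~\eqref{eq:split}, $q(x)+c\,b_\kappa\le o(1)$.
The ratios $x_i$ are bounded away from $0$, so the coloring is $o(1)$-good.
Hence the problem is stable.

For $\ell\ge5$ not divisible by 3, all $P$-constructions are $C_\ell^-$-free, and $C_\ell^-$ lies in a blow-up of $C_5^-$, which lies in a blow-up of $K_4^-$~\cite{BLLP1}.
Theorems~\ref{thm:lower} and~\ref{thm:upper} with Lemma~\ref{lem:hom} prove the first half of Theorem~\ref{thm:cycles}.

\subsection{A construction with a fractional exponent}

Let $\mathcal F_P$ be the infinite family of all 3-graphs that are not subgraphs of $P$-constructions.

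\begin{lemma}\label{lem:sub}
Suppose that $q\ge0$ on the simplex, with zeros only at $a$ and at the vertices indexed by $I$.
Then the Tur\'an problem for $\mathcal F_P$ is stable.
\end{lemma}

\begin{proof}
Since $q\ge0$, induction shows that an $N$-vertex $P$-construction has at most $\lambda(W)N^3/6$ edges.
Let $G$ be a spanning subgraph of a $P$-construction $H$.
Fix a small $\rho>0$, and let $A$ be the deepest cell of $H$ with more than $(1-\rho)N$ vertices.
By (C2), only an $O(\rho)$ fraction of the triples not inside $A$ are edges.
Their average deficit is therefore at least $\lambda(W)/2$, which forces $|A|=N-o(N)$.

Give color $0$ to the vertices outside $A$, and color $A$ by its partition in $H$.
No edge inside $A$ is wrong, so~\eqref{eq:stable} holds with $c=\lambda(W)/2$.
Hence $q(x)$ and $b_\kappa$ are $o(1)$.
As $x_i\le1-\rho$ for $i\in I$, we get $x\to a$.
\end{proof}

For example, take $P=(3,\{123\},\{1,2\})$ and $a=(t,t,1-2t)$, where $t=2\cos(4\pi/9)$ satisfies $t^3=3t-1$.
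Then $\lambda(W)=2t^2$, and $(P,a)$ is rigid as before.
With $s=x_1+x_2$ and $\beta=2-(2+2t^2)s$, on the simplex we have
\[
q=2t^2(1-s^3)-3\beta x_1x_2=\big(\tfrac s2-t\big)^2\big((6-2t^2)s+2\big)+\tfrac34\beta(x_1-x_2)^2.
\]
The first expression for $\beta\le0$ and the second for $\beta>0$ verify the hypothesis of Lemma~\ref{lem:sub}.
The second also shows nondegeneracy, since $\beta>0$ at $a$.
Here $d=\log2/\log(1/t)$, so the error for $\mathcal F_P$ is $\widetilde\Theta(n^{-4.689\ldots})$.

\subsection{A construction with exponent $6$}

Let $P=(2,\{112\},\{2\})$ and $a_1=(3-\sqrt3)/2$. Then $d=0$ and
\[
\lambda^\circ:=\lambda(W)=2\sqrt3-3=2a_1a_2=a_1^2+\lambda^\circ a_2^2.
\]
On the simplex, $q=2\sqrt3\,x_1(x_1-a_1)^2$.
The multiset $11$ separates the two indices, and $a_1>a_2$.
So $(P,a)$ is nondegenerate and rigid.

Let $\mathcal F=\{K_4,C_5\}$.
By~\cite[Theorems 1.1 and 1.2]{BLLP2}, $\pi(\mathcal F)=\lambda^\circ$, and an $\mathcal F$-free $G$ with $f(G)\le o(1)$ becomes a subgraph of a $P$-construction after $o(N^3)$ edges are deleted.
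By Lemma~\ref{lem:sub}, $G$ has an $o(1)$-good partition $V_1,V_2$.
We upgrade this to~\eqref{eq:stable}, using small constants $\eps_1\ll\eps_2\ll\eps_3$.

\emph{Vertices of small degree.}
Repeatedly delete a vertex of degree less than $(\lambda^\circ-\eps_1)\binom{N'-1}2$, where $N'$ is the current number of vertices, and give it color $0$.
The deleted triples have average deficit at least $\eps_1$.
So only $o(N)$ vertices are deleted, and these triples satisfy their share of~\eqref{eq:stable}.
We may therefore assume that $G$ has minimum degree at least $(\lambda^\circ-\eps_1)\binom{N-1}2$.

\emph{Links.}
Fix a vertex $v$.
If $w_2w_1w_4w_3$ is a path in its link and $w_1w_2w_3$ and $w_2w_3w_4$ are edges, then $vw_1w_2w_3w_4$ is a $C_5$.
As $|\mathcal M|=o(N^3)$, the link has only $o(N^4)$ such paths in which $(w_1,w_2,w_3,w_4)$ has colors $(1,1,2,1)$ or $(2,1,1,2)$.
Let $Y\subseteq V_1$ and $Z\subseteq V_2$ consist of the vertices with at least $\eta N$ link neighbors in the other class, where $\eta\to0$ slowly.
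Counting the two kinds of paths shows that only $o(N^2)$ link edges lie inside $V_1$ and meet $Y$, and only $o(N^2)$ lie inside $Z$.

Cloning $v$ creates no $K_4$ or $C_5$, since every pair of vertices in these 3-graphs lies in an edge.
As $G[V_2]$ has density $\lambda^\circ-o(1)$, the link of $v$ has density at most $\lambda^\circ+o(1)$ in $V_2$.
With $y=|Y|/N$ and $z=|Z|/N$, we obtain
\[
\lambda^\circ-\eps_1-o(1)\le(a_1-y)^2+2yz+\min\{a_2^2-z^2,\ \lambda^\circ a_2^2\}.
\]
The right side is strictly convex in $y$.
On $[0,a_1]\times[0,a_2]$ it is at most $\lambda^\circ$, with equality only if $y=0$ or $(y,z)=(a_1,a_2)$.
If $y$ is close to $0$, the link contains almost all pairs in $V_1$ and almost no crossing pairs, and we put $v$ in $V_2$.
Otherwise it contains almost all crossing pairs and almost no others, and we put $v$ in $V_1$.
Only $o(N)$ vertices move.
Afterwards, every vertex lies in at most $\eps_2N^2$ wrong triples.

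\emph{Wrong edges inside $V_1$.}
Suppose that a pair $uv\subseteq V_1$ lies in at least $\eps_3N$ edges inside $V_1$.
Since $\eps_2\ll\eps_3$, we can choose two of them, $uvw_1$ and $uvw_3$, and a vertex $w_2\in V_2$, such that $vw_1w_2$, $w_1w_2w_3$ and $w_2w_3u$ are edges.
This is a $C_5$, so there is no such pair.
As $G$ is $K_4$-free, every edge inside $V_1$ forms with every vertex of $V_2$ a 4-set containing a member of $\mathcal M$.
Each member of $\mathcal M$ arises at most $\eps_3N$ times.
So there are $O(\eps_3)|\mathcal M|$ edges inside $V_1$.

\emph{Wrong edges with two vertices in $V_2$.}
Call a pair $uv$ with $u\in V_1$ and $v\in V_2$ \emph{dead} if it lies in fewer than $\eps_3N$ edges whose third vertex is in $V_1$.
Let $uvv'$ be an edge with $v,v'\in V_2$.
If neither $uv$ nor $uv'$ is dead, we can choose $w,w'\in V_1$ such that $uvw$, $uv'w'$, $vww'$ and $v'ww'$ are edges.
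Then $vuv'w'w$ is a $C_5$.
So every such edge contains a dead pair, and each dead pair lies in at most $|V_2|$ of these edges.

Each $v\in V_2$ lies in $O(\eps_2N)$ dead pairs.
Hence every dead pair lies in at least $|V_1|-O(\eps_3N)$ members of $\mathcal M$ that contain no other dead pair.
Combining the two kinds of wrong edges gives
\[
|\mathcal B|\le\big(a_2/a_1+O(\eps_3)\big)|\mathcal M|\le0.6|\mathcal M|,
\]
so the problem is stable.

For $\ell\ge8$ not divisible by 3, all $P$-constructions are $C_\ell$-free, and $C_\ell$ lies in a blow-up of $K_4$ and in a blow-up of $C_5$~\cite[Section 1 and Claim 2.3]{BLLP2}.
As before, this proves the second half of Theorem~\ref{thm:cycles}.
By Lemma~\ref{lem:hom}, induction cuts give an exponentially small error for all the 3-graphs in that theorem.

\section{Conclusion}

For stable iterated blow-ups, the error of the flag algebra method is governed by the dimension of the construction.
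The statements are asymptotic, and our constants are too large to predict what happens at $n=7$.
Still, Theorem~\ref{thm:cuts} suggests adding induction cuts to a cutting-plane solver, since they are linear and need no new variables.

We do not know whether the problems for $K_4^-$, $J_4$ and $J_5$ are stable, so for them we have only the lower bounds.
Our hypothesis fails for $C_5$ alone, because a linear 3-graph can be added inside $V_1$~\cite{BLLP2}, and its exponent may be smaller than $6$.
Finally, our lower bound concerns the standard program.
It remains open what rate results from the regularity constraints proposed in~\cite{LV}.

\section{Use of AI}

This paper was written by an AI system. Its proofs use no computer calculations, apart from those behind the results quoted from~\cite{BLLP1,BLLP2}.

\end{document}
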